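# Where Frank–Wolfe Goes under Ordered Weighted ℓ₁ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

OWL-k-means learns feature weights by running the Frank–Wolfe algorithm on a nonsmooth objective. Frank–Wolfe is known to fail on some such objectives, but this does not tell us what it computes. We determine its limit. On the simplex, for any smooth, separable, strictly convex loss plus an L♮-convex penalty, the iterates converge from every start to the unique point that maximizes the smallest partial derivative. For Lovász extensions this point is a generalized core decomposition. It is approached at the sharp rate $\mathcal O(p^2/t)$, with no dependence on the objective. For the OWL norm it is a running maximum, whereas the true minimizer is an isotonic regression, and the worst ratio of their objective values is exactly $p/2$. As a consequence, OWL-k-means can cycle forever in every dimension $p\ge3$ and for every OWL norm other than a multiple of ℓ₁.

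## 1 Introduction

Chakraborty et al. (2023) add an Ordered Weighted ℓ₁ (OWL) penalty to weighted k-means so that features of similar importance receive the same weight. They update the weights by the Frank–Wolfe algorithm, using a subgradient obtained by sorting. From the guarantees of Jaggi (2013) they infer that the clustering objective decreases monotonically, and they leave a full analysis of the optimization for future work. Those guarantees require smoothness, however, and the OWL norm is nonsmooth precisely at the ties it is meant to create.

Nesterov (2018) and Zhao and Gordon (2018) give examples in which Frank–Wolfe misses the minimum of a nonsmooth convex function. The usual response is to change the algorithm, through richer local models (White, 1993; Cheung and Li, 2017), primal–dual updates (Asgari and Neely, 2024) or smoothing (Silveti-Falls et al., 2026). Even for smooth objectives, the iterates need not converge when the minimizer is not unique (Bolte et al., 2022). We know of no earlier description of the limit of the unmodified method on a general class of problems where it fails.

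We therefore ask two questions.

*(Q₁) Do the Frank–Wolfe weights converge, and if so, to what?*

*(Q₂) Does the clustering algorithm built on them converge?*

Our contributions are the following.

- In Section 3 we answer Q₁ for all L♮-convex penalties, a class containing OWL, total variation and Lovász extensions of submodular functions. The limit does not depend on the start, the tie-breaking or the vanishing, nonsummable step sizes.
- For Lovász extensions we give the limit in closed form, with an error bound that involves only the dimension and the step sizes. We also show that convergence can fail just outside our class.
- In Section 4 we compare the limit with the true OWL weights. We then answer Q₂ by determining exactly for which dimensions and penalties OWL-k-means can cycle.

**A Motivating Example** Consider minimizing
$$4w_1^2+w_2^2+w_3^2+\Lambda\max(w_1,w_2,w_3)$$
over the simplex. This is the weight update for one poor feature and two equally good ones. For $\Lambda\ge4$ the minimizer is $(\frac13,\frac13,\frac13)$. Frank–Wolfe converges to $(\frac19,\frac49,\frac49)$ for every $\Lambda\geq 0$, which is the solution with no penalty at all. The two good features overtake each other in turn, and the one that is behind never sees the penalty.

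## 2 Background and Preliminaries

**Notations** Let $[p]=\{1,\dots,p\}$ and let $\Delta$ be the probability simplex in $\mathbb R^p$, with vertices $e_\ell$. Powers, inequalities, maxima $\vee$ and minima $\wedge$ of vectors are coordinatewise, and $a_+=\max(a,0)$. A total order $\prec$ on $[p]$ is *compatible* with $w$ if $i\prec j$ implies $w_i\le w_j$.

**OWL-k-means** Fix $\beta>1$ and $0\le\lambda_1\le\dots\le\lambda_p$. On $\Delta$ the OWL norm is $\Omega_\lambda(w)=\sum_\ell\lambda_\ell w_{(\ell)}$, where $w_{(1)}\le\dots\le w_{(p)}$. Starting from $k$ data points as centroids, the algorithm repeats three steps:

1. Assign each point $x$ to the centroid $\theta$ minimizing $\sum_\ell w_\ell^\beta(x_\ell-\theta_\ell)^2$.
2. Replace each centroid by the mean of its cluster.
3. With $D_\ell$ the within-cluster sum of squares of feature $\ell$, run Frank–Wolfe over $\Delta$ on
$$g_D(w)=\sum_\ell D_\ell w_\ell^\beta+\Omega_\lambda(w).\tag{1}$$

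The clustering objective after Step 3 equals $g_D(w)$. The subgradient of $\Omega_\lambda$ used in Step 3 assigns $\lambda_r$ to the coordinate of rank $r$.

**Submodular penalties** Let $F$ be a set function on $[p]$ with $F(\emptyset)=0$, and put $F_j(S)=F(S)-F(S\setminus\{j\})$ for $j\in S$. It is *submodular* if each $F_j(S)$ is nonincreasing in $S$. The *greedy vector* of an order $\prec$ has entries $z_\ell=F_\ell(\{j:j\succeq\ell\})$. The *Lovász extension* of a submodular $F$ is the convex function $f(w)=\langle z,w\rangle$, where $z$ is the greedy vector of any order compatible with $w$ (Bach, 2013). The choice $F_j(S)=\lambda_{p-|S|+1}$ gives $\Omega_\lambda$ on $\Delta$.

A convex $f:\mathbb R^p\to\mathbb R$ is *L♮-convex* if
$$f(x)+f(y)\ge f\big((x-\alpha\mathbf 1)\vee y\big)+f\big(x\wedge(y+\alpha\mathbf 1)\big)\tag{2}$$
for all $x,y$ and all $\alpha\ge0$. This class is closed under sums. It contains the Lovász extensions above and all convex functions of a difference $w_i-w_j$ (Murota, 2003).

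**Frank–Wolfe Algorithm** We study objectives of the following form.

**Assumption 1.** *The objective is $g(w)=\sum_\ell\psi_\ell(w_\ell)+f(w)$, where $f$ is L♮-convex and each $d_\ell=\psi_\ell'$ is continuous, strictly increasing and unbounded on $[0,\infty)$.*

Let $\partial_Bf(w)$ be the set of limits of gradients of $f$ at points tending to $w$. Its convex hull is the subdifferential $\partial f(w)$ (Rockafellar, 1970, Theorem 25.6). For a Lovász extension, $\partial_Bf(w)$ consists of the greedy vectors of the orders compatible with $w$. These are exactly the subgradients that sorting can return. For $w\ge0$ put
$$\mathcal G(w)=\{(d_\ell(w_\ell)+z_\ell)_{\ell\in[p]}:z\in\partial_Bf(w)\}.$$
A *Frank–Wolfe sequence* with steps $\eta_t\in[0,1]$ starts at any $w^0\in\Delta$ and satisfies
$$c^t\in\mathcal G(w^t),\qquad m_t\in\operatorname*{argmin}_\ell c^t_\ell,\qquad w^{t+1}=(1-\eta_t)w^t+\eta_te_{m_t}.\tag{3}$$
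All choices in (3) are arbitrary. We write $w^*$ for the unique minimizer of $g$ on $\Delta$.

## 3 The Limit of Frank–Wolfe

All proofs are in the appendix. Define
$$\phi(w)=\max_{c\in\mathcal G(w)}\min_\ell c_\ell,\qquad \bar\phi(w)=\max_{c\in\operatorname{conv}\mathcal G(w)}\min_\ell c_\ell.$$
Where $g$ is differentiable, both equal its smallest partial derivative.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) The function $\phi$ has a unique maximizer $u$ on $\Delta$. Every Frank–Wolfe sequence with $\eta_t\to0$ and $\sum_t\eta_t=\infty$ converges to $u$.*

*(b) The unique maximizer of $\bar\phi$ on $\Delta$ is $w^*$. In particular, $u=w^*$ if $f$ is differentiable at $w^*$.*

Thus the problem that Frank–Wolfe solves differs from the intended one only by a convex hull. Since $g$ need not decrease along the iterates, the proof replaces the usual descent inequality by a maximum principle. It rests on the following standard consequence of (2).

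**Lemma 1.** *Let $f$ be L♮-convex. Suppose that $\max_\ell(x_\ell-y_\ell)$ is positive and is attained exactly on the set $A$. Then $\sum_{\ell\in A}z_\ell\ge\sum_{\ell\in A}z'_\ell$ for all $z\in\partial f(x)$ and $z'\in\partial f(y)$.*

For Lovász extensions we can compute $u$. Let $\chi_j(a)=\min\{x\ge0:d_j(x)\ge a\}$ and
$$L_\ell(\nu)=\max_{S\ni\ell}\ \min_{j\in S}\ \chi_j\big(\nu-F_j(S)\big).\tag{4}$$

**Theorem 2.** *Let Assumption 1 hold, with $f$ the Lovász extension of a submodular $F$.*

*(a) Exactly one $\nu$ satisfies $\sum_\ell L_\ell(\nu)=1$, and $u=L(\nu)$.*

*(b) For arbitrary steps, let $r_0=1$ and $r_{t+1}=\max\{(1-\eta_t)r_t,\eta_t\}$. Every Frank–Wolfe sequence satisfies*
$$\|w^t-u\|_1\le p(p+1)\,r_t.$$

For $t\ge1$, the steps $1/(t+1)$ give $r_t=1/t$, and the steps $2/(t+2)$ give $r_t=2/(t+1)$. A constant step $\eta$ gives $r_t=\max\{(1-\eta)^t,\eta\}$. The bound contains no Lipschitz, curvature or strong convexity constant.

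Choosing other subgradients at ties does not help. For fixed steps $\eta_t<1$, each iterate is one of finitely many homothetic images of $w^0$. Hence, for almost every start, no iterate ever has a tie.

Formula (4) has the max–min form of the core numbers of a graph (Seidman, 1983; Matula and Beck, 1983) and their generalizations (Batagelj and Zaveršnik, 2002). Recall that $\operatorname{core}(\ell)=\max_{S\ni\ell}\min_{j\in S}\deg_S(j)$, where $\deg_S$ is the degree in the subgraph induced by $S$.

**Corollary 1.** *For a graph $([p],E)$ and $\kappa>0$, let $g(w)=\frac\kappa2\|w\|_2^2-\sum_{ij\in E}\min(w_i,w_j)$. Then $u_\ell=(\nu+\operatorname{core}(\ell))_+/\kappa$. If $\kappa\le1$, then $u$ is uniform on the vertices of largest core number.*

This objective is a regularized form of Charikar's (2000) linear program for the densest subgraph. Frank–Wolfe applied to a smooth dual problem is known to find the density decomposition (Danisch et al., 2017). Applied to the nonsmooth primal, it finds the core decomposition. The two decompositions differ in general (Tatti and Gionis, 2015).

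Assumption 1 covers $\Omega_\lambda$ plus any quadratic whose Hessian has nonpositive off-diagonal entries and positive row sums. The condition on row sums cannot be replaced by positive definiteness.

**Theorem 3.** *Let $p=6$ and $\lambda_1<\dots<\lambda_6$. There are a strongly convex quadratic $Q$ with nonpositive off-diagonal Hessian entries, and a nonempty open subset of $\Delta$, with the following property. No Frank–Wolfe sequence for $Q+\Omega_\lambda$ that starts in this set and has $\eta_t\le10^{-6}$ and $\sum_t\eta_t=\infty$ converges.*

The construction makes three pairs of nearly tied coordinates imitate fictitious play in a rock–paper–scissors game, which is known to cycle (Shapley, 1964; Gaunersdorfer and Hofbauer, 1995).

## 4 Theoretical Properties of OWL-k-means

We now specialize to (1), numbering the features so that $D_1\ge\dots\ge D_p>0$. Put
$$h_\ell(\nu)=\left(\frac{(\nu-\lambda_\ell)_+}{\beta D_\ell}\right)^{1/(\beta-1)}.$$

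**Corollary 2.** *The Frank–Wolfe limit for (1) is the running maximum*
$$u_\ell=\max_{j\le\ell}h_j(\nu),\tag{5}$$
*where $\nu$ is determined by $\sum_\ell u_\ell=1$. All its entries are positive.*

The true minimizer is also nondecreasing, by the rearrangement inequality. It therefore solves a generalized isotonic regression problem (Barlow and Brunk, 1972):
$$w^*_\ell=\max_{i\le\ell}\min_{j\ge\ell}\left(\frac{\big(\sum_{r=i}^j(\nu^*-\lambda_r)\big)_+}{\beta\sum_{r=i}^jD_r}\right)^{1/(\beta-1)},\tag{6}$$
where $\nu^*$ normalizes the sum. We do not use (6) in the proofs. In (6) a group of tied features is weighted according to its averages. In (5) only the noisiest member of the group matters.

These instances already show that Theorem 2(b) has the right order.

**Proposition 1.** *For every $p\ge2$ there are an instance of (1) and a fixed tie-breaking rule for which the steps $\eta_t=1/(t+1)$ give $\|w^t-u\|_1\ge\lfloor p^2/4\rfloor/t$ for infinitely many $t$.*

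We next compare $u$ with $w^*$. Write $\bar\lambda_{j:p}$ for the mean of $\lambda_j,\dots,\lambda_p$.

**Theorem 4.** *Let $p\ge2$ and $\beta>1$.*

*(a) If either $u$ or $w^*$ has distinct entries, then $u=w^*$. For each $\lambda$ and almost every $D$, the equality $u=w^*$ forces the entries to be all distinct or all equal.*

*(b) We have $g_D(u)\le\frac p2\,g_D(w^*)$. The constant $p/2$ is best possible for every $p$ and $\beta$.*

*(c) We have $g_D(u)-g_D(w^*)\le\max_j(\bar\lambda_{j:p}-\lambda_j)$. For the normal quantiles $\lambda_{p-i+1}=\Phi^{-1}(1-iq/(2p))$ with $q=0.1$, this gives $g_D(u)\le1.26\,g_D(w^*)$ in every dimension.*

By (a), the weight update is almost always inexact when OWL ties some features but not all. By (c), the loss in objective value is moderate for the sequence used by Chakraborty et al. (2023).

Ties are unavoidable in high dimension. Since $\nu-\lambda_1=\beta D_1u_1^{\beta-1}\le\beta D_1p^{1-\beta}$, we have $h_p(\nu)=0$ whenever $\lambda_p-\lambda_1\ge\beta D_1p^{1-\beta}$. For $n$ standardized observations and $\beta=2$, it suffices that $\lambda_p-\lambda_1\ge2n/p$.

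One might hope that $u=u(D)$ is optimal for some other penalty, which would again make OWL-k-means a descent method. The next lemma rules this out.

**Lemma 2.** *Let $p\ge3$ and let $\lambda$ be nonconstant. There are positive vectors $D,D'$ with*
$$\langle u(D)^\beta,D'-D\rangle<0<\langle u(D')^\beta,D'-D\rangle\tag{7}$$
*and $g_D(u(D))\ne g_{D'}(u(D'))$.*

Indeed, suppose that $u(D)$ minimized $\langle w^\beta,D\rangle+R(w)$ for every $D$. By (7), the optimal values at $D$ and $D'$ would each be smaller than the other.

For a concrete case of (7), take $\beta=2$, $\lambda=(0,0,13)$, $D=(20,10,9)$ and $D'=(22,17,1)$. Then $u(D)=(1,2,2)/5$ and $u(D')=(17,22,22)/61$.

**Theorem 5.** *Let $\beta>1$.*

*(a) If $p\le2$ or $\lambda$ is constant, then $u=w^*$ for all positive $D$. Step 3, run to its limit, is then an exact minimization, and the clustering objective is nonincreasing.*

*(b) In every other case there are a data set in $\mathbb R^p$ and an $\varepsilon>0$ with the following property. Run OWL-k-means with $k=2$, from any weights and any two unequal data points, and stop each inner loop within $\varepsilon$ of $u(D)$. Then the algorithm alternates between two partitions forever, and its objective does not converge.*

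## 5 Conclusions

On the simplex, with an L♮-convex penalty, Frank–Wolfe converges to a well-defined point that is often not the minimizer. For OWL-k-means the discrepancy arises at tied weights, and it can prevent the algorithm from terminating. Replacing the inner loop by (6) restores monotone descent.

Our results concern the algorithm as published, and we make no claim about its implementation or its reported clustering accuracy. Theorem 1 does not cover summable steps, which a line search may produce. It remains open whether a similar description exists for feasible sets other than the simplex.

# Appendix

## A Proofs from Section 3

### A.1 Proof of Lemma 1

Apply (2) with $\alpha=\max_\ell(x_\ell-y_\ell)-\varepsilon$, for small $\varepsilon>0$. The two points on the right are $y+\varepsilon\mathbf 1_A$ and $x-\varepsilon\mathbf 1_A$. Together with the subgradient inequalities, this gives
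$$\varepsilon\sum_{\ell\in A}z_\ell\ge f(x)-f(x-\varepsilon\mathbf 1_A)\ge f(y+\varepsilon\mathbf 1_A)-f(y)\ge\varepsilon\sum_{\ell\in A}z'_\ell.\qquad\square$$

### A.2 Proof of Theorem 1

**Part (a).** The map $\partial_Bf$ is nonempty-valued, locally bounded and has a closed graph. So $\phi$ is upper semicontinuous and attains its maximum $\nu$ on $\Delta$. Let $u$ be any maximizer, and choose $z\in\partial_Bf(u)$ with $d_\ell(u_\ell)+z_\ell\ge\nu$ for all $\ell$. Every Frank–Wolfe sequence satisfies
$$c^t_{m_t}\le\phi(w^t)\le\nu.\tag{8}$$

Fix $\varepsilon\in(0,1)$ and put $\gamma=\min_\ell[d_\ell(u_\ell+\varepsilon)-d_\ell(u_\ell)]>0$. By the definition of $\partial_Bf$, there is a point $y\in\mathbb R^p$ where $f$ is differentiable, with
$$\|y-u\|_\infty\le\varepsilon,\qquad\|\nabla f(y)-z\|_\infty<\gamma.$$
The subdifferential is upper semicontinuous and is a singleton at $y$. Hence there is $\rho\in(0,\varepsilon)$ such that $\|z'-z\|_\infty<\gamma$ for every $m$ and every $z'\in\partial f(y-\rho e_m)$.

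Let $M_t=\max_\ell(w^t_\ell-y_\ell)$, so that $M_t\le2$. We claim that $m=m_t$ satisfies
$$w^t_m-y_m\le\max\{2\varepsilon,\ M_t-\rho\}.\tag{9}$$
Suppose not. Then the largest entry of $w^t-(y-\rho e_m)$ is positive and occurs only at $m$. Lemma 1 gives $c^t_m-d_m(w^t_m)>z_m-\gamma$. Also $w^t_m>u_m+\varepsilon$, so $d_m(w^t_m)\ge d_m(u_m)+\gamma$. Adding these inequalities yields $c^t_m>\nu$, contrary to (8).

Now let $t$ be so large that $\eta_t\le\rho/3$. For $\ell\ne m$, the bound $y_\ell\ge-\varepsilon$ gives
$$w^{t+1}_\ell-y_\ell\le(1-\eta_t)M_t+\eta_t\varepsilon.$$
For $\ell=m$, (9) gives
$$w^{t+1}_m-y_m\le\max\{3\varepsilon,\ M_t-2\eta_t\}\le\max\{3\varepsilon,\ (1-\eta_t)M_t\}.$$
Therefore $(M_{t+1}-3\varepsilon)_+\le(1-\eta_t)(M_t-3\varepsilon)_+$. Since $\sum_t\eta_t=\infty$, we obtain $\limsup_t\max_\ell(w^t_\ell-u_\ell)\le4\varepsilon$.

Both $w^t$ and $u$ sum to one and $\varepsilon$ is arbitrary, so $w^t\to u$. The same sequence converges to every maximizer, so the maximizer is unique.

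**Part (b).** By optimality there are $\nu^*$ and $c^*\in\operatorname{conv}\mathcal G(w^*)$ with $c^*_\ell\ge\nu^*$ for all $\ell$, and with equality where $w^*_\ell>0$. Thus $\bar\phi(w^*)\ge\nu^*$.

Let $w\in\Delta\setminus\{w^*\}$, and let $A$ be the set where $w^*_\ell-w_\ell$ is largest. On $A$ we have $w^*_\ell>w_\ell\ge0$. For every $c\in\operatorname{conv}\mathcal G(w)$, Lemma 1 and the strict monotonicity of $d_\ell$ give
$$\sum_{\ell\in A}c_\ell<\sum_{\ell\in A}c^*_\ell=|A|\nu^*.$$
So $\bar\phi(w)<\nu^*$. If $f$ is differentiable at $w^*$, then $\phi(w^*)=\bar\phi(w^*)$. Since $\phi\le\bar\phi$, the point $w^*$ then maximizes $\phi$ too. $\square$

### A.3 Proof of Theorem 2

**Part (a).** We first show that
$$w\ge0\ \text{ and }\ \phi(w)\ge\nu\quad\Longrightarrow\quad w\ge L(\nu).\tag{10}$$
Take a compatible order that attains $\phi(w)$. Given $S\ni\ell$, let $j$ be the first element of $S$ in this order. The set $\{i:i\succeq j\}$ contains $S$, so submodularity gives $d_j(w_j)+F_j(S)\ge\nu$. Hence $w_\ell\ge w_j\ge\chi_j(\nu-F_j(S))$, which proves (10).

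Next we compute $L(\nu)$ by peeling, as for graph cores. Put $S_1=[p]$. For $i=1,\dots,p$, let $j_i$ minimize $\chi_j(\nu-F_j(S_i))$ over $j\in S_i$, call the minimum $a_i$, and put $S_{i+1}=S_i\setminus\{j_i\}$. Define
$$v_{j_i}=\max_{s\le i}a_s.$$
Since $j_i\in S_s$ for $s\le i$, we have $v\le L(\nu)$. The order $j_1\prec\dots\prec j_p$ is compatible with $v$, and
$$d_{j_i}(v_{j_i})+F_{j_i}(S_i)\ge\nu\quad\text{for all }i.\tag{11}$$
So $\phi(v)\ge\nu$, and (10) gives $v=L(\nu)$.

Each $L_\ell$ is continuous, vanishes for very negative $\nu$, is strictly increasing once positive, and tends to infinity. Hence exactly one $\nu$ has $L(\nu)\in\Delta$. By (10), $L(\nu)$ is the only point of $\Delta$ with $\phi\ge\nu$, and no point of $\Delta$ has $\phi>\nu$. Thus $u=L(\nu)$, and (8) holds with this $\nu$.

**Part (b).** Relabel the coordinates so that $j_i=i$. Then $u_1\le\dots\le u_p$. We claim that $m=m_t$ satisfies
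$$w^t_m\le\max\{u_m,w^t_1,\dots,w^t_{m-1}\}.\tag{12}$$
Otherwise $1,\dots,m-1$ precede $m$ in every order compatible with $w^t$. Submodularity and (11) then give
$$c^t_m\ge d_m(w^t_m)+F_m(S_m)>d_m(u_m)+F_m(S_m)\ge\nu,$$
contrary to (8).

We now prove $w^t_\ell\le u_\ell+\ell r_t$ for all $\ell$, by induction on $t$. The case $t=0$ is clear. For $\ell\ne m$,
$$w^{t+1}_\ell\le u_\ell+\ell(1-\eta_t)r_t\le u_\ell+\ell r_{t+1}.$$
For $\ell=m$, (12) and the induction hypothesis give $w^t_m\le u_m+(m-1)r_t$. Hence
$$w^{t+1}_m\le u_m+(m-1)(1-\eta_t)r_t+\eta_t\le u_m+mr_{t+1}.$$
Finally, $\|w^t-u\|_1=2\sum_\ell(w^t_\ell-u_\ell)_+\le p(p+1)r_t$. $\square$

### A.4 Proof of Corollary 1

Take $F(S)$ to be minus the number of edges inside $S$. Then $F_j(S)=-\deg_S(j)$ and $\chi_j(a)=a_+/\kappa$, so (4) gives the formula. If $\kappa\le1$, then $\nu+\max_\ell\operatorname{core}(\ell)\le1$. Core numbers are integers, so every smaller one gives weight zero. $\square$

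### A.5 Proof of Theorem 3

**Construction.** Write $w=(x_1,y_1,x_2,y_2,x_3,y_3)$. For $i=1,2,3$ put $\xi_i=x_i/10^i$ and $\zeta_i=y_i/10^i$, and extend these indices cyclically. Let
$$Q_0=\|x-y\|_2^2+\|y\|_2^2-\sum_{i=1}^3x_i(2\zeta_i+3\zeta_{i-1}).$$
Its mixed second derivatives are nonpositive. It is positive definite, because
$$Q_0\ge\|x\|_2^2-\tfrac52\|x\|_2\|y\|_2+2\|y\|_2^2.$$
Put $\gamma_i=(\lambda_{2i}-\lambda_{2i-1})/2$. Choose $\kappa>0$ with $\kappa\|\nabla Q_0\|_\infty<\frac12\min_i\gamma_i$ on $\Delta$, and set
$$Q=\kappa Q_0-\sum_{i=1}^3\big[\lambda_{2i-1}x_i+(\lambda_{2i-1}+\gamma_i)y_i\big].$$

Let $\delta=10^{-6}$, and let $K\subset\Delta$ be the closed set on which

- (i) $|x_i-y_i|\le\delta$ for all $i$;
- (ii) $\xi_i\le3\xi_{i-1}$ for all $i$;
- (iii) $\xi_i\le\frac34\xi_{i+1}$ for some $i$.

The point with $x=y$ and $\xi\propto(1,2,2)$ is interior to $K$.

On $K$ we have $\sum_ix_i\ge0.49$, and all ratios $\xi_i/\xi_j$ are at most $9$. So every $\xi_i\ge0.49/9990>40\delta$. For $i=1,2$ it also follows that $x_{i+1}-x_i\ge x_i/9>2\delta$. Thus the pair $(x_i,y_i)$ occupies ranks $2i-1$ and $2i$.

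**The selected coordinate.** Let $w^t\in K$. The entries of $c^t-\kappa\nabla Q_0$ at $(x_i,y_i)$ are $(0,\gamma_i)$ if $x_i$ has the lower rank, and $(2\gamma_i,-\gamma_i)$ otherwise. By the choice of $\kappa$, the selected coordinate is always the lower-ranked member of its pair.

Moreover, $x_i$ can be selected only when every $x_j$ is lower-ranked than $y_j$. In that case $i$ minimizes $\partial Q_0/\partial x_j$ over $j$. By (i), this derivative is within $\frac52\delta$ of $-s_j$, where $s_j=2\xi_j+3\xi_{j-1}$. So the selection of $x_i$ implies
$$s_i\ge s_j-5\delta\quad\text{for all }j.\tag{13}$$
Taking $j=i+1$ in (13) gives
$$\xi_i-3\xi_{i-1}\le5\delta-2\xi_{i+1}\le-75\delta.\tag{14}$$
Taking $j=i-1$ gives $\xi_{i+2}\ge3\xi_{i+1}-2\xi_i-5\delta$. Hence, under (13),
$$\xi_i\le\tfrac34\xi_{i+1}\quad\Longrightarrow\quad\xi_{i+2}\ge\tfrac32\xi_{i+1}-5\delta\ge\tfrac43\xi_{i+1}.\tag{15}$$

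**Invariance of $K$.** A step rescales $w$ and adds $\eta_t\le\delta$ to the smaller member of a pair, which preserves (i). If a $y$-coordinate is selected, then $\xi$ is only rescaled, which preserves (ii) and (iii).

If $x_i$ is selected, only inequalities with $\xi_i$ on the left can be broken. The one in (ii) survives by (14). By (15), condition (iii) has a witness other than $i$, so it survives too.

**No convergence.** Each $x_i$ is selected infinitely often, since otherwise $\sum_t\eta_t=\infty$ would force $x_i\to0$. A limit of the sequence would therefore lie in $K$ and satisfy (13) for every $i$. By (iii) and (15), it would satisfy $\xi_i\le\frac34\xi_{i+1}$ for all three $i$. This is impossible for positive $\xi$. $\square$

## B Proofs from Section 4

### B.1 Proof of Corollary 2

Run the peeling procedure of Section A.3. On $S_i=\{i,\dots,p\}$ we have $F_j(S_i)=\lambda_i$ for all $j$, and $\chi_j(\nu-\lambda_i)$ is smallest when $D_j$ is largest. So we may take $j_i=i$ and $a_i=h_i(\nu)$, which gives (5). If $\nu\le\lambda_1$, all $h_\ell$ vanish. Hence $\nu>\lambda_1$ and $u_1>0$. $\square$

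### B.2 Proof of Proposition 1

Take $\beta=2$, $\lambda_\ell=2\ell$, $D_1=p^2$, and $D_\ell=p(2p+3-2\ell)/2$ for $\ell\ge2$. At $\nu=2p+2$ we have $h_1=1/p$ and $h_\ell<1/p$ for $\ell\ge2$. So $u$ is uniform. When sorting equal entries, give the larger index the lower rank.

For large $t$, we have $|2D_\ell(w^t_\ell-1/p)|<\frac12$ for all $\ell$. Then $c^t_1>2p+\frac32$, while any $\ell\ge2$ of rank less than $\ell$ has $c^t_\ell<2p+\frac32$. So coordinate 1 is selected only when the ranking is the identity. By the tie-breaking rule, this means $w^t_1<\dots<w^t_p$.

Coordinate 1 is selected infinitely often, because $u_1>0$. At such times the entries of $w^t$ are distinct multiples of $1/t$. Pairing $\ell$ with $p+1-\ell$ gives
$$\|w^t-u\|_1\ge\sum_{\ell\le p/2}\frac{p+1-2\ell}t=\frac{\lfloor p^2/4\rfloor}t.\qquad\square$$

### B.3 Proof of Theorem 4

Call the maximal intervals on which $u$ is constant *blocks*, and let $b(\ell)$ be the first index in the block of $\ell$. By (5), $u_\ell=h_{b(\ell)}(\nu)\ge h_\ell(\nu)$.

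The vector with entries $c_\ell=\beta D_\ell u_\ell^{\beta-1}+\lambda_\ell$ lies in $\mathcal G(u)$. Put $\sigma_\ell=c_\ell-\nu$. Since $c_{b(\ell)}=\nu$ and $D_\ell\le D_{b(\ell)}$, and by convexity,
$$0\le\sigma_\ell\le\lambda_\ell-\lambda_{b(\ell)},\qquad g_D(u)-g_D(w^*)\le\langle\sigma,u-w^*\rangle.\tag{16}$$

**Part (a).** If $u$ has distinct entries, then $\sigma=0$ and (16) gives $u=w^*$. If $w^*$ has distinct entries, Theorem 1(b) applies.

For the second claim, fix a block structure with two different blocks $B,B'$ and an index $i\in B$ that is not first in $B$. Consider the vectors $D$ for which $u=w^*$ has this structure. All subgradients at $u$ have the same sum over each block. Since $w^*>0$, optimality makes one of them constant. So $c$ has the same average over $B$ as over $B'$.

Given the structure, $u$ is determined by the entries of $D$ at the first indices of the blocks. The equality of the two averages therefore determines $D_i$ from the other entries. By Fubini's theorem, these $D$ form a null set. There are finitely many block structures, which proves the claim.

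**Part (b).** By (16),
$$g_D(u)-g_D(w^*)\le\sum_{i=1}^{p-1}(\lambda_{i+1}-\lambda_i)T_i,\qquad T_i=\sum_{\ell:\ b(\ell)\le i<\ell}(u_\ell-w^*_\ell)_+.$$
Fix $i$ and put $m=p-i$. Every $\ell$ in the sum defining $T_i$ has $u_\ell=u_i\le1/(m+1)$. Thus
$$T_i\le\sum_{\ell>i}\Big(\frac1{m+1}-w^*_\ell\Big)_+.$$
Since $w^*$ is nondecreasing, $\sum_{\ell>i}w^*_\ell\ge m/p$. If all $m$ terms are positive, it follows that
$$T_i\le\frac m{m+1}-\frac mp\le m\Big(\frac12-\frac1p\Big).$$
Otherwise,
$$T_i\le\frac{m-1}{m+1}\le m\Big(\frac12-\frac1{m+1}\Big)\le m\Big(\frac12-\frac1p\Big).$$
Now $\sum_i(\lambda_{i+1}-\lambda_i)(p-i)\le p\bar\lambda_{1:p}$. Also $g_D(w^*)\ge\Omega_\lambda(w^*)\ge\bar\lambda_{1:p}$, by Chebyshev's sum inequality. Hence $g_D(u)-g_D(w^*)\le(\frac p2-1)g_D(w^*)$.

For sharpness take $\lambda=(0,\dots,0,1)$ and $D=(\varepsilon,\dots,\varepsilon,\varepsilon^2,\varepsilon^2)$, and let $\varepsilon\to0$. By (5), $u\to(0,\dots,0,\frac12,\frac12)$, so $g_D(u)\to\frac12$. The value at the uniform vector tends to $1/p$.

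**Part (c).** By (16), the gap is at most $\sum_\ell u_\ell(\lambda_\ell-\lambda_{b(\ell)})$. A block starting at $j$ contributes at most its total weight times $\bar\lambda_{j:p}-\lambda_j$. This proves the first bound.

For the normal quantiles, let $Z$ be standard normal. The mean $\bar\lambda_{j:p}$ is a lower Riemann sum for $\mathbb E[Z\mid Z>\lambda_j]$. The function $a\mapsto\mathbb E[Z-a\mid Z>a]$ is decreasing, by log-concavity. At $\lambda_1=\Phi^{-1}(0.95)>1.64$ its value is less than $0.42$. Since $g_D(w^*)\ge\lambda_1$, the ratio is at most $1+0.42/1.64<1.26$. $\square$

### B.4 Proof of Lemma 2

Choose $j$ with $\lambda_j<\lambda_{j+1}$, and choose $i\notin\{j,j+1\}$. Fix $\nu>\lambda_p$ and a positive $v\in\Delta$ that is strictly increasing except that $v_j=v_{j+1}$. Put
$$D_\ell=\frac{\nu-\lambda_\ell}{\beta v_\ell^{\beta-1}}\quad(\ell\ne j+1),$$
and choose $D_{j+1}$ strictly between $(\nu-\lambda_{j+1})/(\beta v_j^{\beta-1})$ and $D_j$. Then $D$ is strictly decreasing, $h_\ell(\nu)=v_\ell$ for $\ell\ne j+1$, and $h_{j+1}(\nu)<v_j$. So $u(D)=v$.

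These strict inequalities persist on a small closed box $U$ around $D$. On $U$, therefore, $u_{j+1}=h_j$ and $u_\ell=h_\ell$ for $\ell\ne j+1$, with $\nu$ solving
$$2h_j(\nu)+\sum_{\ell\ne j,j+1}h_\ell(\nu)=1.$$
In particular, $u$ is continuous on $U$ and does not depend on $D_{j+1}$. Increasing $D_j$ increases $\nu$, so it increases $u_i$ and decreases $u_j$. Hence $\rho=(u_i/u_j)^\beta$ is strictly increasing in $D_j$.

Take a small $s>0$. By continuity there is $a\in(0,s)$ such that $\rho_1=\rho(D+se_j+ae_i)$ exceeds $\rho_0=\rho(D)$. For $\tau\in(\rho_0,\rho_1)$ let
$$D'=D+se_j+ae_i-(s+\tau a)e_{j+1}.$$
Since $\rho$ is bounded on $U$, we have $D'\in U$ when $s$ is small. Then $\rho(D')=\rho_1$. Using $u_j=u_{j+1}$, we get
$$\langle u(D)^\beta,D'-D\rangle=a\,u_j(D)^\beta(\rho_0-\tau)<0,$$
$$\langle u(D')^\beta,D'-D\rangle=a\,u_j(D')^\beta(\rho_1-\tau)>0.$$
Finally, $u(D')$ does not depend on $\tau$, so $g_{D'}(u(D'))$ is strictly decreasing in $\tau$. It therefore differs from $g_D(u(D))$ for all but at most one $\tau$. $\square$

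### B.5 Proof of Theorem 5

**Part (a).** If $\lambda$ is constant, then $\sigma=0$ in (16). If $p=2$, then either Theorem 4(a) applies or both vectors equal $(\frac12,\frac12)$. The case $p=1$ is trivial. Steps 1 and 2 never increase the objective, so the last assertion follows.

**Part (b).** Take $D,D'$ from Lemma 2. By (7), there is an integer $N$ for which $\alpha=N/(N+1)$ satisfies
$$\langle w^\beta,D'\rangle<\alpha^2\langle w^\beta,D\rangle\ \text{ at }w=u(D),\qquad\langle w^\beta,D\rangle<\alpha^2\langle w^\beta,D'\rangle\ \text{ at }w=u(D').\tag{17}$$
Choose $\varepsilon$ so that each inequality holds on the $\varepsilon$-neighborhood of its point. Decrease $\varepsilon$ if necessary so that the values of $g_D$ on the first neighborhood stay a positive distance from those of $g_{D'}$ on the second.

The data consist of the origin, $N$ copies of $A$ and $N$ copies of $A'$, where
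$$A_\ell=\sqrt{D_\ell/\alpha},\qquad A'_\ell=-\sqrt{D'_\ell/\alpha}.$$
Let $P$ be the partition that groups the origin with the copies of $A$. Let $P'$ be the one that groups it with the copies of $A'$. In every coordinate the origin lies strictly between $A'$ and $A$. So any two unequal data points, with any weights in $\Delta$, produce $P$ or $P'$ at the first assignment.

Under $P$ the centroids are $\alpha A$ and $A'$. The within-cluster sum of squares of feature $\ell$ is
$$\big(N(1-\alpha)^2+\alpha^2\big)A_\ell^2=\alpha A_\ell^2=D_\ell.$$
Step 3 therefore returns some $w$ within $\varepsilon$ of $u(D)$.

At the next assignment the copies of $A$ and $A'$ stay in their clusters, since they are closer to their own centroid in every coordinate. The weighted squared distance from the origin to $\alpha A$ is $\alpha\langle w^\beta,D\rangle$, and that to $A'$ is $\langle w^\beta,D'\rangle/\alpha$. By (17) the second is smaller, so $P$ is followed by $P'$. By symmetry, $P'$ is followed by $P$.

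By the choice of $\varepsilon$, consecutive objective values differ by at least a fixed positive amount. $\square$
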